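# Lewis-Tsallis-INF: Near-Minimax Small-Loss Regret for Linear Bandits and Linear Contextual Bandits with Finitely Many Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial linear bandits with $K$ arms in dimension $d$, where the arm set is either fixed or determined by an i.i.d. context that the learner can simulate. The worst-case regret is known to be of order $\sqrt{dT\log K}$. The best known bounds in terms of the optimal cumulative loss $L^*$ are of order $d\sqrt{L^*}$, and so lose a factor $\sqrt{d/\log K}$. We remove this loss. Our polynomial-time algorithm, *Lewis-Tsallis-INF*, has regret $O(\sqrt{DL^*}+D)$ with $D=d\log(T)\log(KT)$, and we prove a lower bound that matches up to a factor $\log T$. The same algorithm satisfies second-order, variation and path-length bounds with the same coefficient $D$. For a fixed arm set, it also has regret $O(D/\Delta)$ in stochastic environments with gap $\Delta$. The algorithm weights a Tsallis entropy by the lengths of the features in $\ell_1$ Lewis position, which makes the stability term dimension-free on every sample path.

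## 1 Introduction

In a linear bandit, the loss of an arm is linear in a known feature vector, and an adversary may change the coefficients in every round. With $K$ arms in $\mathbb R^d$, regret $O(\sqrt{dT\log K})$ is achievable (Bubeck et al., 2012). Up to logarithms, the same holds when the arm set depends on an i.i.d. context that can be simulated (Dai et al., 2023).

Worst-case bounds are pessimistic when some policy performs well. A *small-loss*, or *first-order*, bound replaces $T$ by the cumulative loss $L^*$ of the best policy. For multi-armed bandits and bandits with expert advice, this replacement costs at most logarithmic factors (Allenberg et al., 2006; Allen-Zhu et al., 2018).

For linear losses, the best known bound is $\widetilde O(d\sqrt{L^*})$. It is due to Ito et al. (2020) for a fixed arm set and to van Erven et al. (2025) for i.i.d. contexts. This is optimal for exponentially many arms. For polynomially many arms and $L^*\asymp T$, it exceeds the worst-case rate by about $\sqrt d$. To our knowledge, it has been open whether $\widetilde O(\sqrt{dL^*\log K})$ is achievable, even for a fixed arm set and with unlimited computation.

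The difficulty lies in the usual least-squares estimator. Its contribution to the regret in one round is the squared loss multiplied by the leverage of the played feature. The leverage has mean $d$, but it can be very large in exactly those rounds where the loss is nonzero. The $d\sqrt{L^*}$ algorithms control the leverage by sampling from a log-concave distribution, and they pay an entropy of order $d$ in place of $\log K$.

We answer the question affirmatively by changing the estimator and the regularizer together.

### 1.1 Problem setting

There are $K\ge2$ arms, a known horizon $T\ge4$, a context distribution $\mathcal G$ on a space $\mathcal X$, and a known feature map $\phi:\mathcal X\times[K]\to\mathbb R^d$. A *policy* $\pi$ is a measurable map from contexts to distributions $\pi(\cdot\mid x)$ on $[K]$. Round $t$ proceeds as follows.

1. Using the past, the environment chooses $\theta_t\in\mathbb R^d$ and the learner chooses a policy $\pi_t$.
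2. A context $X_t\sim\mathcal G$ is drawn independently of everything so far.
3. The learner draws $A_t\sim\pi_t(\cdot\mid X_t)$ and observes its loss $\ell_t$.

Let $\phi_t=\phi(X_t,A_t)$. Let $\mathcal F_{t-1}$ contain everything determined before $X_t$ is drawn, including $\theta_t$ and $\pi_t$.

**Assumption 1.1 (Linear losses).** $\mathbb E[\ell_t\mid\mathcal F_{t-1},X_t,A_t]=\langle\phi_t,\theta_t\rangle$.

Let $\mathbb E_0$ denote expectation over an independent context $X_0\sim\mathcal G$ only. The mean feature of a policy is $z(\pi)=\mathbb E_0\sum_a\pi(a\mid X_0)\phi(X_0,a)$. The optimal loss and the (pseudo-)regret are

$$
L^*=\inf_\pi\mathbb E\sum_{t=1}^T\langle z(\pi),\theta_t\rangle,\qquad R_T=\mathbb E\sum_{t=1}^T\ell_t-L^*.
$$

When $\mathcal X$ is a single point we speak of a *fixed arm set*. This is the classical adversarial linear bandit.

### 1.2 Contributions

Throughout, $D=d\log(T)\log(KT)$. We prove the following.

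- For nonnegative losses, $R_T=O(\sqrt{DL^*}+D)$, without knowledge of $L^*$ (Theorem 4.2).
- The same algorithm adapts to the second moment, the variation and the path length of the losses (Theorem 4.3).
- For a fixed arm set, it also has polylogarithmic regret in stochastic environments and tolerates corruption (Theorem 4.4).
- For $K\le2^d$, the rate $\sqrt{dL^*\log K}$ cannot be improved (Theorem 4.5).

None of the upper bounds involves an eigenvalue, a density or a support size of $\mathcal G$.

**Table 1.** Leading regret terms, omitting logarithms of $d$ and $T$. The contextual upper bounds assume that $\mathcal G$ is known or can be simulated. In every row, $d$ is the total number of parameters.

| Reference | Setting | Regret |
|---|---|---|
| Bubeck et al. (2012) | fixed arm set | $\sqrt{dT\log K}$ |
| Foster et al. (2016) | fixed arm set, features ignored | $\sqrt{KL^*}$ |
| Ito et al. (2020) | fixed arm set | $d\sqrt{L^*}$ |
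| Dai et al. (2023) | i.i.d. contexts | $\sqrt{dT\log K}$ |
| Olkhovskaya et al. (2023) | log-concave contexts, one parameter vector per arm | $\sqrt{dKL^*}$ |
| van Erven et al. (2025) | i.i.d. contexts | $d\sqrt{L^*}$ |
| **Theorem 4.2** | fixed arm set or i.i.d. contexts | $\sqrt{dL^*\log K}$ |
| **Theorem 4.5** (lower bound) | i.i.d. contexts | $\sqrt{dL^*\log K}$ |

For example, take $K=d^2$, $L^*=T/d$ and $T\ge d^2$. Every earlier bound in the table is then at least $\sqrt{dT}$, whereas ours is $\widetilde O(\sqrt T)$.

### 1.3 Related work

**Data-dependent bounds.** In multi-armed bandits, the log-barrier gives first-order, variance and path-length bounds (Foster et al., 2016; Wei and Luo, 2018). Zhang (2026) combines the minimax first-order rate with a best-of-both-worlds guarantee in that model.

For linear bandits, variation bounds begin with Hazan and Kale (2011). Ito (2021) obtains several data-dependent bounds at once, with leading factor $d$. Ito and Takemura (2023) add a stochastic guarantee, with a larger power of $d$. Ito et al. (2024) obtain $O(\sqrt{dT\log K})$ together with $O(d\log K\log T/\Delta)$, but not a small-loss bound. Their stochastic bound is better than ours by up to a factor $\log T$.

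A recent preprint (arXiv:2612.34157) studies first-order guarantees for large action spaces through models of the mean loss. Here the mean loss changes adversarially.

**Techniques.** The analysis through an independent context $X_0$ is due to Neu and Olkhovskaya (2020). Kato and Ito (2025) use a Tsallis entropy in each context and check its stability condition by a Cauchy–Schwarz bound on the loss estimates. We use both devices. Ito (2024) obtains sharp worst-case rates with Tsallis entropy.

The normalization of the features is that of Lewis (1978); see Cohen and Peng (2015) for algorithmic uses. Lee and Sidford (2019) weight a log-barrier by Lewis weights in linear programming. Related bandit regularizers are the log-determinant of the covariance (Liu et al., 2023) and the radius-weighted entropy of Di and Gu (2026).

Optimistic updates are from Rakhlin and Sridharan (2013). Our predictor follows Herbster and Warmuth (2001) and its use in bandits by Ito (2021). The self-bounding argument is that of Wei and Luo (2018) and Zimmert and Seldin (2021).

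**Notation.** $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. $M\succ0$ means that $M$ is symmetric positive definite. The standard basis is $\mathbf e_1,\dots,\mathbf e_d$. The symbols $O$ and $\Omega$ hide universal constants, and $\widetilde O$ also hides logarithms of $d$ and $T$.

## 2 Preliminaries

### 2.1 Boundedness

**Assumption 2.1.** We have $\|\phi(x,a)\|\le1$, $|\ell_t|\le1$ and $\theta_t\in\Theta$. Here $\Theta$ is a known closed convex set containing $0$. Every $\theta\in\Theta$ satisfies $|\langle\phi(x,a),\theta\rangle|\le1$ for all $x,a$, and $\|\theta\|\le B$ for a known $B\ge1$.

Without loss of generality, we also assume that there is a vector $\theta^\circ$ with

$$
\|\theta^\circ\|\le\sqrt2,\qquad\langle\phi(x,a),\theta^\circ\rangle=1\quad\text{for all }x,a.\tag{1}
$$

To arrange this, replace $\phi$ by $(\phi,1)/\sqrt2$ and $\theta$ by $(\sqrt2\,\theta,0)$. Losses are unchanged, and $d$, $B$ and distances between parameters change by constant factors. By (1), no feature is zero.

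### 2.2 Access to contexts

**Assumption 2.2.** The learner can draw independent samples from $\mathcal G$.

For a fixed arm set this assumption is vacuous.

### 2.3 Measures of difficulty

Besides $L^*$, we use the second moment $V$, the variation $Q$, the total noise variance $N$ and the path length $P$:

$$
V=\mathbb E\sum_t\ell_t^2,\qquad Q=\mathbb E\min_{v\in\Theta}\sum_t(\ell_t-\langle\phi_t,v\rangle)^2,
$$

$$
N=\mathbb E\sum_t(\ell_t-\langle\phi_t,\theta_t\rangle)^2,\qquad P=\mathbb E\sum_{t\ge2}\|\theta_t-\theta_{t-1}\|.
$$

**Definition 2.3** (Zimmert and Seldin, 2021). A problem with a fixed arm set satisfies a *$(\Delta,C)$ self-bounding constraint*, where $\Delta\in(0,1]$ and $C\ge0$, if for some arm $a^*$

$$
R_T\ge\Delta\,\mathbb E\sum_t\big(1-\pi_t(a^*)\big)-C.
$$

A stochastic environment with a unique optimal arm and gaps at least $\Delta$ satisfies this with $C=0$. If its losses are corrupted, it does so with $C$ proportional to the total corruption.

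## 3 Algorithm: Lewis-Tsallis-INF

Set

$$
\Lambda=\log(KT)\ge2,\qquad\alpha=1-\frac1\Lambda,\qquad\varepsilon=\frac1{64dKT^2},\qquad\lambda=\frac{\varepsilon}{dB}.
$$

Let $\mathcal P_0$ be the set of distributions on $[K]$ whose entries are all at least $1/(KT)$. Let $\Pi_0$ be the set of policies with values in $\mathcal P_0$. The choice of $\alpha$ gives

$$
p_a\le p_a^\alpha\le e\,p_a\qquad(p\in\mathcal P_0).\tag{2}
$$

For $\pi\in\Pi_0$, define a finite measure $\nu_\pi$ on $\mathbb R^d\setminus\{0\}$ by

$$
\int g\,d\nu_\pi=\mathbb E_0\sum_a\pi(a\mid X_0)^\alpha g(\phi(X_0,a))+\lambda\sum_{k=1}^dg(\mathbf e_k).
$$

The second sum only prevents degeneracy. For $M\succ0$, let

$$
S(\pi,M)=\int\frac{(Mv)(Mv)^\top}{\|Mv\|}\,d\nu_\pi(v).
$$

The equation $S(\pi,M)=I$ says that $M$ puts $\nu_\pi$ in $\ell_1$ Lewis position.

### 3.1 Loss estimator

In round $t$, the learner holds a prediction $m_t\in\Theta$ and a matrix $M_t$ with $S(\pi_t,M_t)\approx I$. After observing $\ell_t$, it computes

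$$
\xi_t=\ell_t-\langle\phi_t,m_t\rangle,\qquad
\widehat\theta_t=m_t+\xi_t\,\pi_t(A_t\mid X_t)^{\alpha-1}\,M_t\frac{M_t\phi_t}{\|M_t\phi_t\|}.\tag{3}
$$

The direction of the correction depends on the played feature only through a *unit* vector, so rare features cannot inflate it. The Lewis condition makes the estimator unbiased up to a negligible error (Lemma A.4).

We write $\widehat L_t=\sum_{s\le t}\widehat\theta_s$. Note that $|\xi_t|\le2$.

### 3.2 Follow-the-regularized-leader with a weighted Tsallis entropy

For $y\in\mathbb R^d$ and $M\succ0$, define the policy

$$
\pi_{y,M}(\cdot\mid x)=\operatorname*{arg\,min}_{p\in\mathcal P_0}\sum_a\Big(p_a\langle\phi(x,a),y\rangle-\|M\phi(x,a)\|\,p_a^\alpha\Big).\tag{4}
$$

The objective is strictly convex, so the minimizer is unique.

**Definition 3.1.** A matrix $M\succ0$ is *balanced for $y$* if $\|S(\pi_{y,M},M)-I\|\le\varepsilon$.

Put $\omega_t=1-\pi_t(A_t)$ for a fixed arm set, and $\omega_t=1$ otherwise. The learning rate is $\eta_t=1/\beta_t$, where

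$$
\beta_t=\Big((900\Lambda)^2+\frac{\Lambda}{d\log T}\sum_{s<t}\omega_s\xi_s^2\Big)^{1/2}.\tag{5}
$$

> **Algorithm 1 (Lewis-Tsallis-INF).** Set $m_1=0$ and $\widehat L_0=0$. For $t=1,\dots,T$:
>
> 1. Set $y_t=\eta_t(\widehat L_{t-1}+m_t)$ and find a matrix $M_t$ that is balanced for $y_t$.
> 2. Set $\pi_t=\pi_{y_t,M_t}$. Observe $X_t$, play $A_t\sim\pi_t(\cdot\mid X_t)$ and observe $\ell_t$.
> 3. Compute $\widehat\theta_t$ by (3).
> 4. Let $m_{t+1}$ be the Euclidean projection of $m_t+\xi_t\phi_t/2$ onto $\Theta$.

The weights $\|M_t\phi(x,a)\|$ change in every round. Nevertheless, up to the tolerance $\varepsilon$, the algorithm is follow-the-regularized-leader with one fixed regularizer $-F$, where

$$
f(\pi,M)=\int\|Mv\|\,d\nu_\pi(v)-\log\det M,\qquad F(\pi)=\inf_{M\succ0}f(\pi,M).\tag{6}
$$

For this reason the analysis never has to track the movement of $M_t$.

The function $F$ is bounded on $\Pi_0$. Taking $M=I$ gives $F\le e+1$. Hadamard's inequality gives

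$$
f(\pi,M)\ge\sum_k\big(\lambda\|M\mathbf e_k\|-\log\|M\mathbf e_k\|\big)\ge d(1+\log\lambda).
$$

### 3.3 Computing a balanced matrix

The solution of (4) is

$$
p_a=\max\Big\{\frac1{KT},\ \Big(\frac{\alpha\|M\phi(x,a)\|}{\langle\phi(x,a),y\rangle-\mu}\Big)^{\Lambda}\Big\},
$$

where $\mu<\min_a\langle\phi(x,a),y\rangle$ is chosen so that the entries sum to one. We work in real arithmetic. We count this monotone scalar equation, symmetric eigendecompositions and the projection onto $\Theta$ as basic operations.

**Proposition 3.2.** For every $y$, a balanced matrix exists. One can be found with probability at least $1-T^{-2}$ using $\mathrm{poly}(d,K,T,B)$ simulated contexts and basic operations.

The proof is in Appendix C. It also shows that the failure probability does not affect the bounds below.

## 4 Regret analysis

We first give a general bound, from which the other upper bounds follow. Theorems 4.1–4.4 hold under Assumptions 1.1, 2.1 and 2.2, and are proved in Appendix B.

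**Theorem 4.1 (General regret bound).** Algorithm 1 satisfies

$$
R_T=O\left(\sqrt{D\;\mathbb E\sum_{t=1}^T\omega_t\xi_t^2}+D\right).
$$

This remains true if Step 4 is replaced by any rule that chooses $m_t\in\Theta$ before $X_t$ is drawn.

### 4.1 Upper bounds in each regime

**Theorem 4.2 (Small losses).** If $\ell_t\in[0,1]$ for all $t$, then

$$
R_T=O\Big(\sqrt{d\,L^*\log(T)\log(KT)}+d\log(T)\log(KT)\Big).
$$

Theorem 4.2 also holds with $m_t\equiv0$, in which case no projection onto $\Theta$ is needed.

**Theorem 4.3 (Second moment, variation and path length).** For losses of either sign,

$$
R_T=O\Big(\sqrt{D\min\{V,\ Q+B^2,\ N+BP+B^2\}}+D\Big).
$$

**Theorem 4.4 (Stochastic and corrupted environments).** For a fixed arm set with a $(\Delta,C)$ self-bounding constraint,

$$
R_T=O\Big(\frac D\Delta+\sqrt{\frac{CD}\Delta}\Big).
$$

The algorithm is given none of $L^*,V,Q,N,P,\Delta,C$.

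### 4.2 Lower bound

**Theorem 4.5.** Let $d\ge2$ and $2\le K\le2^d$, and let $L$ be an integer with $d^2\le L\le T$. For every algorithm, even one that knows $\mathcal G$, there is an instance with $B=1$, $\ell_t\in\{0,1\}$ and $L^*\le L$ on which

$$
R_T=\Omega\big(\sqrt{dL\log K}\big).
$$

The proof, in Appendix D, adapts the hypercube construction of Dani et al. (2007). See Ito (2024) for worst-case lower bounds in the contextual model.

In this range, Theorems 4.2 and 4.5 show that the minimax regret under the constraint $L^*\le L$ is $\sqrt{dL\log K}$ up to logarithms of $T$.

For a fixed arm set with $K\ge d$, the multi-armed lower bound of order $\sqrt{dL}$ (Gerchinovitz and Lattimore, 2016) applies. So Theorem 4.2 is also tight up to logarithms for fixed sets of polynomially many arms.

### 4.3 Discussion

**Relation to the log-barrier.** Take a fixed arm set with features $\mathbf e_1,\dots,\mathbf e_d$, and set $\lambda=0$. The optimal matrix in (6) is $\mathrm{diag}(\pi_a^{-\alpha})$, and $F(\pi)=d+\alpha\sum_a\log\pi_a$. Thus $-F$ extends the log-barrier to arbitrary features. It keeps the two properties behind the data-dependent bounds of the log-barrier: its penalty is $O(d\log T)$, and its stability term is at most $\eta_t\xi_t^2$ times a logarithm.

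**Computation.** Our running time is polynomial in $K$. The $d\sqrt{L^*}$ algorithms in Table 1 need only a linear optimization oracle, so they remain preferable when $K$ is exponential in $d$.

## 5 Conclusion

For adversarial linear bandits with finitely many arms, the horizon in the rate $\sqrt{dT\log K}$ can be replaced by $L^*$ at only a logarithmic cost. The same holds with simulated i.i.d. contexts, and for several other measures of difficulty. Our results concern pseudo-regret. We do not address high-probability bounds, the removal of the simulator in the contextual case, or the remaining factors of $\log T$.

## Appendix A. Preliminaries for the proofs

When the matrix $M$ is clear, we abbreviate

$$
\varphi_a=\phi(X_0,a),\qquad n_a=\|M\varphi_a\|,\qquad u_a=M\varphi_a/n_a,\qquad\pi_a=\pi(a\mid X_0).
$$

We use throughout that $\varepsilon<10^{-3}$.

### A.1 The Tsallis divergence

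For $p\ge0$ and $q>0$, let $h(p,q)=q^\alpha+\alpha q^{\alpha-1}(p-q)-p^\alpha$. This is the Bregman divergence of $p\mapsto-p^\alpha$.

**Lemma A.1.** If $|g|\le1/(16\Lambda)$, then $g\,q^{\alpha-1}(q-p)-h(p,q)\le4\Lambda g^2q^\alpha$.

*Proof.* Put $x=p/q$ and $\chi(x)=1+\alpha(x-1)-x^\alpha$. The left side equals $q^\alpha\big(g(1-x)-\chi(x)\big)$.

We have $\chi(1)=\chi'(1)=0$. Since $\alpha\ge1/2$, we also have $\chi''(x)=\alpha(1-\alpha)x^{\alpha-2}\ge1/(8\Lambda)$ on $(0,2]$. Hence $\chi(x)\ge(x-1)^2/(16\Lambda)$ on $[0,2]$. Maximizing the resulting quadratic proves the claim for $x\le 2$.

For $x\ge2$, convexity gives $\chi(x)\ge(x-1)\chi(2)\ge(x-1)/(16\Lambda)$, so the left side is nonpositive. ∎

**Lemma A.2.** Let $q=\pi_{y,M}$. For every $\pi\in\Pi_0$,

$$
\langle z(\pi),y\rangle-f(\pi,M)\ge\langle z(q),y\rangle-f(q,M)+\mathbb E_0\sum_an_a\,h(\pi_a,q_a).
$$

*Proof.* Fix a context. The objective in (4) at $\pi$ is the sum of its value at $q$, its derivative at $q$ in the direction $\pi-q$, and $\sum_an_ah(\pi_a,q_a)$. The derivative is nonnegative because $q$ minimizes over the convex set $\mathcal P_0$. Now take $\mathbb E_0$. The remaining terms of $f$ do not depend on the policy. ∎

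### A.2 Properties of balanced matrices

**Lemma A.3.** Let $M$ be balanced for $y$, and put $q=\pi_{y,M}$ and $S=S(q,M)$.

(a) $f(q,M)\le F(q)+d\varepsilon^2$.

(b) For every $w\in\mathbb R^d$,

$$
SM^{-1}w=\mathbb E_0\sum_aq_a^\alpha\langle\varphi_a,w\rangle u_a+r(w),\qquad\text{where }\|r(w)\|\le\varepsilon\|w\|/B.
$$

(c) $\|Mz(\pi)\|\le2dKT$ for every policy $\pi$.

(d) $I/8\preceq M\preceq(2d/\lambda)I$.

*Proof.* (a) Let $M'\succ0$ and $R=(M^{-1}M'^2M^{-1})^{1/2}$. Then $\det M'=\det R\det M$. By Cauchy–Schwarz,

$$
\|M'v\|=\|RMv\|\ge\frac{(Mv)^\top R\,(Mv)}{\|Mv\|}.
$$

Integrating against $\nu_q$ gives

$$
f(q,M')\ge\operatorname{tr}(RS)-\log\det R-\log\det M\ge d+\log\det S-\log\det M.
$$

The last step is $\operatorname{tr}Y-\log\det Y\ge d$, applied to $Y=S^{1/2}RS^{1/2}$.

On the other hand, $f(q,M)=\operatorname{tr}S-\log\det M$. Therefore

$$
f(q,M)-F(q)\le\operatorname{tr}S-d-\log\det S\le d\varepsilon^2,
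$$

because $s-\log(1+s)\le s^2$ for $|s|\le1/2$.

(b) By the definition of $S$ and the symmetry of $M$,

$$
SM^{-1}w=\int\langle v,w\rangle\frac{Mv}{\|Mv\|}\,d\nu_q(v).
$$

The added atoms $\mathbf e_k$ contribute a vector of norm at most $\lambda d\|w\|=\varepsilon\|w\|/B$.

(c) Since $q_a^\alpha\ge1/(KT)$, we have $\|Mz(\pi)\|\le\mathbb E_0\sum_an_a\le KT\operatorname{tr}S\le2dKT$.

(d) For a unit vector $w$, part (b) and (2) give $\|M^{-1}w\|\le2(e+\varepsilon)\le8$. Also $\lambda\|M\|\le\lambda\sum_k\|M\mathbf e_k\|\le\operatorname{tr}S\le2d$. ∎

### A.3 Bias of the estimator

**Lemma A.4.** Almost surely, for every policy $\pi$,

$$
\big|\big\langle z(\pi),\ \mathbb E[\widehat\theta_t\mid\mathcal F_{t-1}]-\theta_t\big\rangle\big|\le\frac1{2T}.
$$

*Proof.* Write $M=M_t$, $q=\pi_t$, $S=S(q,M)$ and $w=\theta_t-m_t$. Let

$$
b=\mathbb E_0\sum_aq_a^\alpha\langle\varphi_a,w\rangle u_a.
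$$

Since $|\langle\varphi_a,w\rangle|\le2$ and $\|w\|\le2B$, we have $\|b\|\le2e$ and $\|r(w)\|\le2\varepsilon$.

Assumption 1.1 and (3) give $\mathbb E[\widehat\theta_t\mid\mathcal F_{t-1}]=m_t+Mb$. Lemma A.3(b) gives $w=MS^{-1}(b+r(w))$. So the bias equals

$$
M\big[(I-S^{-1})b-S^{-1}r(w)\big].
$$

We have $\|I-S^{-1}\|\le2\varepsilon$ and $\|S^{-1}\|\le2$, so the bracket has norm at most $(4e+4)\varepsilon\le16\varepsilon$. By Lemma A.3(c), the inner product is at most $32\varepsilon dKT=1/(2T)$ in absolute value. ∎

### A.4 The predictor

**Lemma A.5.** On every sample path, and for all $v_1,\dots,v_T\in\Theta$, Step 4 guarantees

$$
\sum_t\xi_t^2\le2\sum_t(\ell_t-\langle\phi_t,v_t\rangle)^2+2\|v_1\|^2+8B\sum_{t\ge2}\|v_t-v_{t-1}\|.
$$

*Proof.* Put $\zeta_t=\ell_t-\langle\phi_t,v_t\rangle$, so that $\langle\phi_t,m_t-v_t\rangle=\zeta_t-\xi_t$. Projection does not increase the distance to $v_t$. Using $\xi_t\zeta_t\le\xi_t^2/4+\zeta_t^2$, we get

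$$
\|m_{t+1}-v_t\|^2-\|m_t-v_t\|^2\le\xi_t(\zeta_t-\xi_t)+\frac{\xi_t^2}4\le\zeta_t^2-\frac{\xi_t^2}2.
$$

For $t\ge2$, we also have $\|m_t-v_t\|^2-\|m_t-v_{t-1}\|^2\le4B\|v_t-v_{t-1}\|$. Sum both inequalities over $t$ and use $m_1=0$. ∎

## Appendix B. Proofs of Theorems 4.1–4.4

In this appendix every $M_t$ is balanced. By Lemma A.3(d), the estimators are bounded, so all expectations below exist.

### B.1 Bounding the stability term

**Lemma B.1.** There is a universal constant $c_0$ such that, on every sample path and for every $\pi\in\Pi_0$,

$$
\eta_t\langle z(\pi),\widehat L_t\rangle-f(\pi,M_t)\ \ge\ \eta_t\langle z(\pi_t),\widehat L_t\rangle-f(\pi_t,M_t)-c_0\Lambda\eta_t^2\omega_t\xi_t^2.
$$

*Proof.* Write $M=M_t$, $q=\pi_t$ and $S=S(q,M)$. Let $\bar u=M\phi_t/\|M\phi_t\|$ and

$$
\tau=\eta_t\,\xi_t\,q(A_t\mid X_t)^{\alpha-1}.
$$

By (2) and (5), $|\tau|\le e\eta_t|\xi_t|\le 2e/(900\Lambda)\le1/(160\Lambda)$.

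We have $\eta_t\widehat L_t=y_t+\tau M\bar u$ and $\langle\varphi_a,M\bar u\rangle=n_a\langle u_a,\bar u\rangle$. By Lemma A.2, it therefore suffices to show that

$$
Z:=\mathbb E_0\sum_an_a\Big(\tau\kappa_a(q_a-\pi_a)-h(\pi_a,q_a)\Big)\le c_0\Lambda\eta_t^2\omega_t\xi_t^2,
\qquad\text{where }\kappa_a=\langle u_a,\bar u\rangle.
$$

Since $\sum_a(q_a-\pi_a)=0$, the value of $Z$ is unchanged if $\kappa_a$ is replaced by $\kappa_a-s/n_a$ for any constant $s$.

For any such choice with $|\kappa_a|\le10$, Lemma A.1 applies with $g=\tau\kappa_aq_a^{1-\alpha}$. It gives

$$
Z\le4e^2\Lambda\eta_t^2\xi_t^2\;\mathbb E_0\sum_aq_a^\alpha n_a\kappa_a^2.\tag{7}
$$

It remains to make the last expectation $O(\omega_t)$.

*Case 1: $\omega_t\ge1/2$.* This includes every round of the contextual problem. Take $s=0$. Then $|\kappa_a|\le1$ by Cauchy–Schwarz, and

$$
\mathbb E_0\sum_aq_a^\alpha n_a\langle u_a,\bar u\rangle^2\le\bar u^\top S\bar u\le1+\varepsilon\le3\omega_t.
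$$

*Case 2: $\omega_t<1/2$.* Then the arm set is fixed. With $i=A_t$, we have $q_i=1-\omega_t>1/2$ and $\bar u=u_i$. Also $\omega_t\ge1/(KT)\ge\varepsilon$.

By (1), $1=\langle M\varphi_a,M^{-1}\theta^\circ\rangle\le n_a\|M^{-1}\theta^\circ\|$. Lemma A.3(b) with $w=\theta^\circ$ therefore yields, for every $a$,

$$
n_a\ge\frac{1-\varepsilon}{\sum_jq_j^\alpha+2\varepsilon}\ge\frac13.\tag{8}
$$

By (2), $\sum_{j\ne i}q_j^\alpha\le e\omega_t$. Since $q_i^\alpha\ge1/2$, the first inequality in (8) gives

$$
q_i^\alpha n_i\ge\frac{1-\varepsilon}{1+2e\omega_t+4\varepsilon}\ge1-2e\omega_t-5\varepsilon.
$$

On the other hand,

$$
q_i^\alpha n_i+\sum_{a\ne i}q_a^\alpha n_a\langle u_a,u_i\rangle^2\le u_i^\top Su_i\le1+\varepsilon.
$$

Hence $n_i\le3$, and the sum over $a\ne i$ is at most $2e\omega_t+6\varepsilon\le12\omega_t$.

Now take $s=n_i$, so that $\kappa_a=\langle u_a,u_i\rangle-n_i/n_a$. Then $\kappa_i=0$ and $|\kappa_a|\le10$. Moreover,

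$$
\sum_aq_a^\alpha n_a\kappa_a^2\le2\sum_{a\ne i}q_a^\alpha\Big(n_a\langle u_a,u_i\rangle^2+\frac{n_i^2}{n_a}\Big)\le2(12+27e)\,\omega_t.
$$

In both cases, (7) proves the lemma. ∎

### B.2 Bounding the penalty term

Let $\psi(\pi)=\sup_{\pi'\in\Pi_0}F(\pi')-F(\pi)\ge0$, and let $H=d\log T\ge1$.

**Lemma B.2.** For every policy $\pi^*$, there is a deterministic $\bar\pi\in\Pi_0$ such that $\psi(\bar\pi)\le2H$ and $|\langle z(\bar\pi)-z(\pi^*),\theta\rangle|\le4/T$ for all $\theta\in\Theta$.

*Proof.* Choose $\pi^\circ\in\Pi_0$ with $\psi(\pi^\circ)\le1$, and set

$$
\bar\pi(a\mid x)=\Big(1-\frac2T\Big)\pi^*(a\mid x)+\frac1T\pi^\circ(a\mid x)+\frac1{KT}.
$$

Then $\bar\pi\in\Pi_0$, and the second claim follows from $|\langle\phi,\theta\rangle|\le1$.

Since $\bar\pi^\alpha\ge(\pi^\circ)^\alpha/T$ entrywise, we have $\nu_{\bar\pi}\ge\nu_{\pi^\circ}/T$. Thus, for every $M\succ0$,

$$
f(\bar\pi,M)\ge f(\pi^\circ,M/T)-d\log T\ge F(\pi^\circ)-H.
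$$

It follows that $\psi(\bar\pi)\le1+H\le 2H$. ∎

### B.3 Proof of Theorem 4.1

Define $W_0=0$ and

$$
W_t=\inf_{\pi\in\Pi_0}\big\{\langle z(\pi),\widehat L_t\rangle+\beta_t\psi(\pi)\big\}.
$$

On the left side of Lemma B.1, use $F(\pi)\le f(\pi,M_t)$. On the right side, use Lemma A.3(a). After adding $\sup F$, multiplying by $\beta_t$ and taking the infimum over $\pi$, we obtain

$$
W_t\ge\langle z(\pi_t),\widehat L_t\rangle+\beta_t\psi(\pi_t)-\beta_td\varepsilon^2-c_0\Lambda\eta_t\omega_t\xi_t^2.
$$

Since $\psi\ge0$ and $\beta_t$ is nondecreasing, the first two terms sum to at least $W_{t-1}+\langle z(\pi_t),\widehat\theta_t\rangle$.

Fix a policy $\pi^*$, and take $\bar\pi$ from Lemma B.2. Then $W_T\le\langle z(\bar\pi),\widehat L_T\rangle+2H\beta_T$. Summing over $t$ and using $Td\varepsilon^2\le1\le H$ gives

$$
\sum_t\langle z(\pi_t)-z(\bar\pi),\widehat\theta_t\rangle\le3H\beta_T+c_0\sum_t\Lambda\eta_t\omega_t\xi_t^2.\tag{9}
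$$

By (5), $\beta_{t+1}^2-\beta_t^2=\Lambda\omega_t\xi_t^2/H\le4\Lambda\le\beta_t^2$. Therefore

$$
\Lambda\eta_t\omega_t\xi_t^2=H\,\frac{\beta_{t+1}^2-\beta_t^2}{\beta_t}\le3H(\beta_{t+1}-\beta_t).
$$

So the right side of (9) is at most $3(1+c_0)H\beta_{T+1}$. Since $H\Lambda=D$,

$$
H\beta_{T+1}\le900D+\Big(D\sum_t\omega_t\xi_t^2\Big)^{1/2}.
$$

Now take expectations in (9). Both $\pi_t$ and $\bar\pi$ are $\mathcal F_{t-1}$-measurable. By Lemma A.4, replacing $\widehat\theta_t$ by $\theta_t$ changes the left side by at most $1$. By Lemma B.2, replacing $\bar\pi$ by $\pi^*$ then changes it by at most $4$.

Finally, $\mathbb E\ell_t=\mathbb E\langle z(\pi_t),\theta_t\rangle$. Jensen's inequality and a supremum over $\pi^*$ prove the theorem. The only properties of $m_t$ that we used are that it lies in $\Theta$ and is $\mathcal F_{t-1}$-measurable. ∎

### B.4 Proofs of Theorems 4.2 and 4.3

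Apply Lemma A.5 with $v_t\equiv0$, with $v_t$ equal to the minimizer in the definition of $Q$, and with $v_t=\theta_t$. This gives

$$
\mathbb E\sum_t\xi_t^2\le\min\{2V,\ 2Q+2B^2,\ 2N+2B^2+8BP\}.
$$

Since $\omega_t\le1$, Theorem 4.3 follows from Theorem 4.1.

If $\ell_t\in[0,1]$, then $V\le\mathbb E\sum_t\ell_t=L^*+R_T$. We may assume $R_T\ge0$. For a universal constant $c$,

$$
R_T\le c\sqrt{DL^*}+c\sqrt{DR_T}+cD\le c\sqrt{DL^*}+\frac{R_T}2+\Big(c+\frac{c^2}2\Big)D.
$$

Rearranging proves Theorem 4.2. With $m_t\equiv0$ we have $\xi_t=\ell_t$, and the same argument applies. ∎

### B.5 Proof of Theorem 4.4

For a fixed arm set,

$$
\mathbb E[\omega_t\mid\mathcal F_{t-1}]=1-\sum_a\pi_t(a)^2\le2\big(1-\pi_t(a^*)\big).
$$

Together with $\xi_t^2\le4$ and Definition 2.3, this gives $\mathbb E\sum_t\omega_t\xi_t^2\le8(R_T+C)/\Delta$. By Theorem 4.1,

$$
R_T=O\Big(\sqrt{D(R_T+C)/\Delta}+D\Big).
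$$

Solving for $R_T$ as in Appendix B.4, and using $\Delta\le1$, proves the claim. ∎

## Appendix C. Proof of Proposition 3.2

Fix $y$. For $M\succ0$, define

$$
G(M)=\min_{\pi\in\Pi_0}\big\{\langle z(\pi),y\rangle-f(\pi,M)\big\}.
$$

The minimum is attained at $\pi_{y,M}$. The function $G$ is finite and concave, hence continuous. It is bounded above because $F$ is bounded below.

**Lemma C.1.** If $G(M)>\sup G-\varepsilon^2/(128\Lambda)$, then $M$ is balanced for $y$.

*Proof.* Let $q=\pi_{y,M}$, let $w$ be a unit vector, and put $s=w^\top S(q,M)w$. For $|r|\le1/(32\Lambda)$, let

$$
M'=\big(M(I+2rww^\top)M\big)^{1/2}.
$$

Then $\log\det M'-\log\det M=\frac12\log(1+2r)\ge r-2r^2$. From $\sqrt{1+2x}\le1+x$,

$$
\|M'v\|\le\|Mv\|\Big(1+r\Big\langle w,\frac{Mv}{\|Mv\|}\Big\rangle^2\Big).
$$

Put $\kappa_a=r\langle w,u_a\rangle^2$. These two inequalities and Lemma A.2 give, for every $\pi\in\Pi_0$,

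$$
\langle z(\pi),y\rangle-f(\pi,M')\ge G(M)+r-2r^2-rs-\mathbb E_0\sum_an_a\Big[\kappa_a(\pi_a^\alpha-q_a^\alpha)-h(\pi_a,q_a)\Big].
$$

By the definition of $h$, the bracket equals

$$
(1+\kappa_a)\big[g_aq_a^{\alpha-1}(q_a-\pi_a)-h(\pi_a,q_a)\big],\qquad g_a=-\frac{\alpha\kappa_a}{1+\kappa_a}.
$$

Here $|g_a|\le2|r|\le1/(16\Lambda)$. By Lemma A.1, the bracket is at most $8\Lambda\kappa_a^2q_a^\alpha\le8\Lambda r^2\langle w,u_a\rangle^2q_a^\alpha$. Hence

$$
G(M')-G(M)\ge r(1-s)-2r^2-8\Lambda r^2s.\tag{10}
$$

Let $r_0=\varepsilon/(64\Lambda)$.

- If $s\le1-\varepsilon$, take $r=r_0$. The right side of (10) is at least $r_0\varepsilon-9\Lambda r_0^2$.
- If $s\ge1+\varepsilon$, take $r=-r_0$. The right side of (10) is then increasing in $s$, so it is at least $r_0\varepsilon-17\Lambda r_0^2$.

In both cases, $G$ increases by at least $r_0\varepsilon/2=\varepsilon^2/(128\Lambda)$, which contradicts the hypothesis. So $|s-1|<\varepsilon$ for every unit vector $w$. ∎

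**Existence.** By Lemma C.1, every sufficiently accurate maximizer of $G$ is balanced. By Lemma A.3(d), the supremum of $G$ therefore equals its supremum over

$$
\mathcal M=\{M:\ I/8\preceq M\preceq(2d/\lambda)I\}.
$$

**Computation.** We can write

$$
G(M)=\mathbb E_0\Big[\log\det M-\lambda\sum_k\|M\mathbf e_k\|+\min_{p\in\mathcal P_0}\sum_a\big(p_a\langle\varphi_a,y\rangle-\|M\varphi_a\|p_a^\alpha\big)\Big].
$$

Draw one context, solve (4), and differentiate in $M$ with the minimizer held fixed. This gives an unbiased supergradient of $G$. On $\mathcal M$, its Frobenius norm is at most $8\sqrt d+\lambda d+e\le\Gamma:=12\sqrt d$. The set $\mathcal M$ has Frobenius diameter at most $\rho:=2d^{3/2}/\lambda$, and projection onto it clips eigenvalues.

We use the following standard result (Nemirovski et al., 2009). Consider a concave function on a compact convex set of diameter at most $\rho$, with unbiased supergradients of norm at most $\Gamma$. After $n$ projected steps of size $\rho/(\Gamma\sqrt n)$, the average iterate is $O\big(\rho\Gamma\sqrt{\log(2/\delta)/n}\big)$-optimal with probability at least $1-\delta$.

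With $\delta=T^{-2}$, some $n=\mathrm{poly}(d,K,T,B)$ reaches the accuracy required by Lemma C.1. This proves the proposition. ∎

**Effect of failures.** Couple the implemented algorithm with an ideal one that replaces any unbalanced output by a balanced matrix. For measurability, it takes the first balanced matrix in a fixed enumeration of the rational positive definite matrices. One exists by Lemma C.1 and the continuity of $G$.

The two runs coincide except with probability at most $1/T$. So their regrets, and their values of $\mathbb E\sum_t\omega_t\xi_t^2$, differ by $O(1)$. Theorem 4.1 therefore holds for the implemented algorithm, and Theorems 4.2–4.4 follow from it as before.

## Appendix D. Proof of Theorem 4.5

Let $k=\min\{\lfloor\log_2K\rfloor,\,d-1\}$ and $J=\lfloor(d-1)/k\rfloor$. Then $k\ge\frac12\log_2K$ and $d/4\le kJ\le d-1$. We use one constant coordinate and $J$ blocks of $k$ coordinates. Any remaining coordinates are zero.

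**Instances.** The context is uniform on $[J]$. The arms are the vectors $v\in\{\pm1\}^k$, duplicated if necessary to reach $K$ arms. The feature of arm $v$ in context $j$ has $1/\sqrt2$ in the constant coordinate, $v/\sqrt{2k}$ in block $j$, and zeros elsewhere. It has unit norm.

Let $\gamma=\frac k8\sqrt{J/L}$. Since $L\ge d^2$, we have $\gamma\le1/8$ and $\gamma^2J\le1/64$. For $\sigma\in\{\pm1\}^{J\times k}$, let $\theta_\sigma$ have $1/\sqrt2$ in the constant coordinate and $\gamma\sqrt{2/k}\,\sigma_j$ in block $j$. Then $\|\theta_\sigma\|^2=\frac12+2\gamma^2J\le1$, so we can take $\Theta$ to be the unit ball.

For $t\le L$, set $\theta_t=\theta_\sigma$. The loss of arm $v$ in context $j$ is Bernoulli with mean

$$
\frac12+\frac\gamma k\langle v,\sigma_j\rangle\in\Big[\frac14,\frac34\Big].
$$

For $t>L$, set $\theta_t=0$ and $\ell_t=0$. Thus $L^*\le L$.

The optimal arm in context $j$ is $-\sigma_j$. In a round $t\le L$, each coordinate $i$ with $v_i=\sigma_{j,i}$ adds $2\gamma/k$ to the regret.

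**Indistinguishability.** Let $\sigma$ and $\sigma'$ differ only in entry $(j,i)$. The mean losses then differ only in context $j$, and there by $2\gamma/k$. For Bernoulli means $p,p'\in[1/4,3/4]$, we have $\mathrm{KL}(p,p')\le\frac{16}3(p-p')^2$. By the chain rule, the divergence between the two laws of the history before any round $t\le L$ is at most

$$
\frac LJ\cdot\frac{16}3\Big(\frac{2\gamma}k\Big)^2=\frac13.
$$

By Pinsker's inequality, their total variation distance is at most $1/2$.

**Regret.** The context $X_t$ is independent of this history. Condition on $X_t=j$ and average over the pair $\sigma,\sigma'$. The learner then chooses coordinate $i$ wrongly with probability at least $1/4$. Averaging over all $\sigma$, and summing over coordinates and rounds, gives

$$
\max_\sigma R_T\ge L\cdot k\cdot\frac14\cdot\frac{2\gamma}k=\frac k{16}\sqrt{JL}\ge\frac1{32}\sqrt{dkL}=\Omega\big(\sqrt{dL\log K}\big).\qquad∎
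$$
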